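# What Is a Clean Record Worth? A Square Law for One-Favorite Meta-induction

Claude

*Autonomous unpublished manuscript*

A player deceives a meta-inductivist if he predicts noticeably worse when she imitates him than he does overall. This article asks how much of the current success rate $u$ of a player who eventually never deceives can be secured by a deterministic strategy that imitates one of finitely many players per round. According to Theorem 3 of Schurz (2008a), the avoidance meta-inductivist secures approximately all of it. I show that this is false. Up to its thresholds, the exact guarantee of that strategy is $u+(1-u)\ln(1-u)$, which falls short by as much as $1/e$. A new strategy secures approximately $u^2$, while being optimal in games with a best player and in games whose scores rarely change. Either kind of optimality makes $u^2$ unimprovable; with enough players, the second does so even if nobody ever deceives. If both are waived, approximately all of $u$ can be secured.

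**1. Introduction and Basic Notions.** Schurz (2008a) defends induction by showing that a forecaster who learns from her competitors' track records can do as well as the best of them. The simplest such forecasters copy one competitor per round, the *favorite*. They cannot be universally optimal, because the competitors may predict badly just when they are copied. Schurz's remedy is to record how each competitor performs as favorite, and to shun those who then perform below their usual standard. My question is what it is worth to the forecaster that a competitor passes this test.

There are $m\ge2$ players besides the meta-inductivist. In each round every player earns a score in $[0,1]$. By time $n$, player $P$ has collected $a_n(P)$ points. His loss is $L_n(P):=n-a_n(P)$ and his success rate is $\mathrm{suc}_n(P):=a_n(P)/n$. The highest of these rates is $\mathrm{maxsuc}_n$.

A *one-favorite strategy* $X$ chooses its favorite for round $n$ deterministically from the history up to $n-1$, and earns his score. It is *$\delta$-optimal* in a game if $\limsup_n(\mathrm{maxsuc}_n-\mathrm{suc}_n(X))\le\delta$, and *optimal* if this holds with $\delta=0$.

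Suppose that by time $n$ player $P$ has been favorite in $N_n(P)$ rounds and has earned $A_n(P)$ points in them. His *conditional success* is $c_n(P):=A_n(P)/N_n(P)$, or 1 if $N_n(P)=0$. His *discrepancy* is
$$d_n(P):=\mathrm{suc}_n(P)-c_n(P).$$
Given a threshold $\varepsilon_d>0$, he is a *deceiver* at time $n$ if $d_n(P)>\varepsilon_d$. He is an *ultimate* nondeceiver if this happens only finitely often, and a *permanent* nondeceiver if it never happens. Two facts will be used repeatedly.

(F1) A nondeceiver remains one if he scores 0 as a nonfavorite, or 1 as the favorite.

(F2) $d_n(P)\le(a_n(P)-A_n(P))/n\le \mathrm{suc}_n(P)$.

The first half of (F1) is clear. For the second, write $d=(1-c)-(1-\mathrm{suc})$. The new round multiplies the first term by $N/(N+1)$ and the second by $n/(n+1)\ge N/(N+1)$, so the new discrepancy is at most $dN/(N+1)$. (F2) follows from $c_n(P)\ge A_n(P)/n$.

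My positive results hold for arbitrary scores, hence for every normalized loss function. My negative results use binary games, which I describe by their scores. Any assignment of scores 0 and 1 can be realized, even if one player must be Schurz's object-inductivist. Choose the event so that he gets his assigned score, and let each other player predict the event or its opposite. Since $X$ is deterministic, a rule that reacts to its choices defines one fixed game.

**2. Deception Recording and Earlier Results.** The simple meta-inductivist MI always favors a currently most successful player. She is optimal whenever there is a *best player*, one who from some time on is strictly ahead of all others (Schurz 2008a, Theorem 1).

The avoidance meta-inductivist aMI has a switching threshold $\varepsilon>\varepsilon_d$. She keeps her favorite until he becomes a deceiver or falls more than $\varepsilon$ behind some nondeceiver. She then moves to a most successful nondeceiver; if there is none, she scores 0. There is also a grace period: she treats a player as a nondeceiver until he has been favorite $k_1$ times and nonfavorite $k_2$ times. Put $k:=\max(k_1,k_2)$.

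Schurz's Theorem 3.1 says that in every game aMI's long-run shortfall from the most successful nondeceiver is at most $\varepsilon$. He obtains it from an earlier theorem about games in which *all* players are ultimate nondeceivers, stating that this restriction can be dropped. Section 3 shows that it cannot. The restricted theorem is not affected, nor are the results on weighted averaging that carry the later discussion (Schurz 2019; Sterkenburg 2020).

Two approaches in learning theory come close to my question. De Farias and Megiddo (2006) rank experts by what they delivered while being followed, and combine this ranking with random exploration. The lower limit of their method's success is almost surely at least the lower limit of each expert's conditional success. Schurz's criterion instead compares success rates *at the same time*. The difference matters: in my two main examples the success rate of every nondeceiver has lower limit zero. Oesterheld, Demski, and Conitzer (2023) construct deterministic agents who test hypotheses against promises made in advance. They deliberately make no comparison with the scores of rounds in which a hypothesis was not followed.

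From the first approach I take the ranking by conditional success, and from both the repeated testing of rejected candidates. Keeping a candidate until he is refuted is a standard device of formal learning theory (Kelly 1996).

**3. The Avoidance Meta-inductivist and Its Limitation: Interruptions.** Suppose that everybody has long been unsuccessful, and that several players now begin to predict perfectly. Whenever one of them becomes favorite, he delivers just his current success rate. He deceives nobody, but that rate still reflects the bad past. So aMI keeps earning outdated rates while the remaining players pull away.

To affect the long run, this episode must recur, and the players' records must be restored in between. A single deceiver can arrange this. By briefly becoming favorite and then disqualifying himself, he forces aMI to choose afresh, and so bypasses her switching threshold. Define
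$$g(u):=u+(1-u)\ln(1-u),\qquad g(1):=1 .$$

**Theorem 1.**

1.1. Guarantee: In every game, if $P$ is a nondeceiver at all times from $n_0\ge1$ on, then for all $n\ge n_0$,
$$\mathrm{suc}_n(\mathrm{aMI})\ \ge\ g(\mathrm{suc}_n(P))-\varepsilon-\varepsilon_d-\frac{n_0+m(k+1)}{n}.$$

1.2. Sharpness: Let $0<\varepsilon_d<\varepsilon\le1/8$, and let $u=h\varepsilon<1$ with $h$ a positive integer. There is a binary game with $h+3$ players, all but one of them permanent nondeceivers, with the following property. Along a sequence of times tending to infinity, the success rate of one permanent nondeceiver tends to $u$, while that of aMI has upper limit at most $g(u)$.

*Proof (Theorem 1.1):* Fix $n$, put $u:=\mathrm{suc}_n(P)$, and let $\varphi(t):=\max\{0,\,1-(1-u)n/t\}$. Since $P$'s loss never decreases, $\mathrm{suc}_t(P)\ge\varphi(t)$ for $t\le n$.

Consider a player $Q$ whose last round as favorite up to $n$ is $t+1>n_0$. Then $\mathrm{suc}_t(Q)\ge\varphi(t)-\varepsilon$, and
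$$A_t(Q)\ge N_t(Q)\,(\varphi(t)-\varepsilon-\varepsilon_d)-k .$$
This is immediate if $d_t(Q)\le\varepsilon_d$ or $N_t(Q)<k_1$. In the remaining case $Q$ has been nonfavorite fewer than $k_2$ times, so $A_t(Q)\ge a_t(Q)-k\ge N_t(Q)\,\mathrm{suc}_t(Q)-k$.

As $\varphi$ is nondecreasing, the rounds $r\le n$ in which $Q$ is favorite yield at least $\sum_r(\varphi(r)-\varepsilon-\varepsilon_d)-(k+1)$ points. Sum over all such $Q$. Every round left out is among the first $n_0$, and
$$\sum_{r=1}^n\varphi(r)\ge\int_0^n\varphi(t)\,dt=n\,g(u).$$

*Proof (Theorem 1.2):* The players are an *interrupter* $T$ and $h+2$ *ordinary* players: the *rungs* $R_0,\dots,R_{h-1}$ and two *absorbers*, one of whom is aMI's first favorite. Unless stated otherwise, $T$ scores 1 and the ordinary players score 0. For nonfavorites, these defaults keep $T$ a deceiver if he is one, and keep the others nondeceivers.

The game consists of an opening and infinitely many cycles. Each cycle has its own $\eta>0$. These numbers sum to less than $1/24$, and each is so small that all quantities written $O(\eta)$ are below $\varepsilon_d$. Implied constants depend only on $\varepsilon$.

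*Terms of T.* Whenever $T$ becomes favorite, he scores 1 for $M:=\max(k,\lceil1/\eta\rceil)$ rounds, and then 0 until he is a deceiver. By (F1) he survives the first part.

Suppose that such a term begins with $\mathrm{suc}(T)=\sigma>1/2$, at a time that is large compared with $(N(T)+M)/\eta$. After $4(N(T)+M)$ zeros his conditional success would be at most $1/5$. So the term lasts at most $5(N(T)+M)$ rounds, and changes his success rate by less than $\eta$. Its last round raises his discrepancy by at most $1/M$. It therefore ends with
$$\varepsilon_d<d(T)\le\varepsilon_d+\eta,\qquad c(T)\ge\sigma-\varepsilon_d-2\eta. \tag{1}$$

*Interruptions.* Suppose that, at a sufficiently late time, $T$ is a deceiver with conditional success $c>1/2$, and all ordinary success rates are $O(\eta)$. In an *interruption*, $T$ scores 0 until he ceases to be a deceiver. His success rate is then at least $c+\varepsilon_d-\eta$, so aMI switches to him. After his term she chooses the most successful ordinary player. By (1), an interruption lowers $c(T)$ by at most $3\eta$.

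*Opening.* The first favorite and $T$ both score 1 for a long time. The former then scores 0 until aMI switches to $T$. After $T$'s term, taken with $\eta=1/16$, we have $c(T)\ge3/4$, and aMI returns to her first favorite. Each cycle will contain two interruptions, so $c(T)$ stays above $1/2$ forever.

*Cycles.* A cycle begins at a time $s$ at which $T$ is the only deceiver and the favorite is an absorber $Z$. Moreover, $Z$ leads the ordinary players and has earned at most $\varepsilon_d s$ points as a nonfavorite. All this holds after the opening. Let $Z'$ be the other absorber.

*Step 1: Decline.* Wait until a time so large, relative to $s$ and $1/\eta$, that the estimates below apply. By (F2), $Z$ remains a nondeceiver and so remains favorite. Then let each $R_i$ score until he has $s+h-i$ points, and $Z'$ until he has $s+h+1$. All ordinary success rates are $O(\eta)$, so nobody becomes a deceiver and no switch occurs. Now $T$ interrupts, and $Z'$ becomes favorite.

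*Step 2: Restoration.* While $Z'$ is favorite, all rungs score 1, and so does $Z'$ except in the first $h+1$ rounds. After $K:=\lceil(s+h+1)/\eta\rceil$ rounds, $T$ begins a second interruption. At that moment $d(T)\le\varepsilon_d+2\eta$ and $\mathrm{suc}(T)>1/2$, so he needs only an $O(\eta)$ fraction of the elapsed time to become a nondeceiver.

Let $t_0$ be the end of his term. At $t_0$ the success rates of aMI and of all ordinary players are still $O(\eta)$. As favorite, $Z'$ has lost at most $s+h+1$ points in at least $K$ rounds, so $c(Z')\ge1-\eta$. The players $R_0,\dots,R_{h-1},Z'$ lead the ordinary players in this order, one point apart. Thus aMI chooses $R_0$.

*Step 3: Ascent.* Each of $R_1,\dots,R_{h-1},Z'$ scores 1 until he becomes favorite. As favorite, $R_i$ scores so as to maintain $A(R_i)=\lceil i\varepsilon N(R_i)\rceil$. Rungs are favored only in this step, so $c(R_i)\ge i\varepsilon$ at all times.

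Suppose that $R_i$ takes over at time $t_i=t_0/(1-i\varepsilon)+O(1)$, as is true for $i=0$. His success rate has then risen to $1-t_0/t_i+O(\eta)=i\varepsilon+O(\eta)$, and it stays there while he is favorite. So he does not become a deceiver. At time $n$ the next player in line leads him by $(1-i\varepsilon)(n-t_i)+O(1)$ points. This lead first exceeds $\varepsilon n$ at
$$t_{i+1}=\frac{t_0}{1-(i+1)\varepsilon}+O(1),$$
when that player takes over. By induction the formula holds up to $t_h$.

At $t_h$, player $Z'$ has success rate $u+O(\eta)$, and he has remained a nondeceiver because $c(Z')\ge1-\eta$. On the other hand,
$$a_{t_h}(\mathrm{aMI})\le\sum_{i<h}i\varepsilon\,(t_{i+1}-t_i)+O(\eta)t_h\le\int_{t_0}^{t_h}\Big(1-\frac{t_0}{t}\Big)dt+O(\eta)t_h=(g(u)+O(\eta))\,t_h .$$

*Step 4: Recovery.* The new favorite $Z'$ scores 1 until time $\lceil t_h/\varepsilon_d\rceil$. By (F1) he remains a nondeceiver. The starting conditions of a cycle now hold again, with the absorbers exchanged.

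The numbers $\eta$ tend to 0, and each absorber plays the part of $Z'$ infinitely often. QED

The shortfall $u-g(u)$ has its maximum $1/e$ at $u=1-1/e$. Taking the nearest multiple of $\varepsilon$ gives a recurring shortfall of at least $1/e-\varepsilon^2$. So Schurz's Theorem 3.1 fails for every $\varepsilon\le1/8$, and smaller thresholds do not help. For $\varepsilon=.01$ there is a game with 66 players in which a player who never deceives returns again and again to about .63, while aMI stands below .27.

**4. Two Limitations of One-Favorite Meta-induction in General.** Is this merely a defect of aMI? In part it is, but a shortfall of $1/4$ is forced by either of two virtues that MI already has.

The first virtue is optimality in games with a best player. It obliges a strategy to keep following a deceptive leader until he has lost the lead. To measure the cost of this obligation, I also allow it to be confined to leaders whose success rate is at least $\beta$.

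**Theorem 2.** Let $m\ge2$, $0\le\beta\le1$ and $0<u<1$. Suppose that the one-favorite strategy $X$ is optimal in every binary $m$-player game with a best player whose success rate is eventually at least $\beta$. Then there is a binary $m$-player game with a permanent nondeceiver whose success rate converges to $u$, in which
$$\liminf_n\mathrm{suc}_n(X)\le u\cdot\max(u,\beta).$$

*Proof:* Player $D$ scores 0 as favorite and 1 otherwise. Player $H$ keeps his points at $\lceil uN\rceil$ over his $N$ rounds as favorite, and at $\lfloor uN'\rfloor$ over his $N'$ other rounds. Everybody else scores 0. Then $d_n(H)\le0$ always, $\mathrm{suc}_n(H)\to u$, and
$$\mathrm{suc}_n(X)\le u\cdot\mathrm{suc}_n(D)+1/n .$$
If $\liminf_n\mathrm{suc}_n(D)>\max(u,\beta)$, then $D$ is a best player of the stated kind, and this inequality contradicts the optimality of $X$. So $\liminf_n\mathrm{suc}_n(D)\le\max(u,\beta)$, and the claim follows. QED

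For $\beta=0$ the bound is $u^2$. One might still put the blame on the deceiver $D$. The second virtue, however, leads to the same bound in games without any deceiver.

Call a game *steady* if the vector of the players' scores changes only $O(\log n)$ times in the first $n$ rounds. MI is optimal in steady binary games, because she loses at most one point against the maximum in any stretch of constant scores. But a strategy with this property must react to short bursts of success, and its reactions give many players good conditional records at once.

**Theorem 3.** Let $0<u<1$, $0<\kappa\le1$ and $\varepsilon_d>0$. For all sufficiently large $m$, if the one-favorite strategy $X$ is optimal in every steady binary $m$-player game, then there is a binary $m$-player game in which nobody is ever a deceiver, and in which infinitely often
$$\mathrm{maxsuc}_n\ge u-\kappa\quad\text{and}\quad\mathrm{suc}_n(X)\le u^2+\kappa .$$

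*Proof:* Choose an integer $h>2/\kappa$, and put
$$\zeta:=\tfrac12\min(\varepsilon_d,\kappa),\qquad\eta:=\frac{\zeta}{2h},\qquad\rho:=\frac{\eta(1-u)}2 .$$
Let $m\ge h+1/\rho$. The game alternates between pauses and attempts, and each successful attempt is followed immediately by an exploitation.

*Pause.* Nonfavorites score 0. The favorite scores 0 unless this would make him a deceiver, in which case he scores 1. By (F1) nobody becomes a deceiver. No further points are earned by nonfavorites, so by (F2) the exception eventually ceases to apply. The pause ends at a large time $t$, at least twice its starting time, at which $X$ and all players have success rates at most $\rho/2$.

*Attempt.* The $h$ least often favored players form a *team*. Each has been favorite at most $t/(m-h+1)\le\rho t$ times. A team member scores 1 until he has been favorite in $\lceil\eta t\rceil$ further rounds; then he retires and scores 0. The other players score 0. The attempt *succeeds* when all members have retired. It *fails* if, before that, $X$ has scored 0 in more than $\rho t$ of its rounds.

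An attempt lasts at most $h\lceil\eta t\rceil+\rho t+1$ rounds. For large $t$ it therefore ends before $2t$, and nobody, including $X$, has more than $\zeta t$ points. By (F2) nobody deceives.

If the attempt fails, some member has scored in all of its rounds, so his success rate exceeds that of $X$ by at least $\rho/4$. If it succeeds, every member has, as favorite, won at least $\eta t$ points and lost at most $2\rho t$. His conditional success is then at least
$$\frac{\eta}{\eta+2\rho}=\frac1{2-u}\ge u .$$

*Exploitation.* This runs from the end $t'$ of a successful attempt to $n:=\lfloor t'/(1-u)\rfloor$. Team members score 1 as nonfavorites. As favorite, a member scores 1 only if a 0 would bring his conditional success below $u$. The other players score 0.

Members keep conditional success at least $u$ and success rate at most $u+\zeta$, so nobody deceives. The member who is favored least often during the exploitation earns at least $(1-1/h)(n-t')$ points. Hence $\mathrm{maxsuc}_n\ge u-\kappa$ for large $t$. A member favored $j$ times during the exploitation delivers at most $uj+1$ points to $X$. Hence
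$$\mathrm{suc}_n(X)\le\frac{\zeta t+u(n-t')+h}{n}\le u^2+\kappa .$$

Suppose that only finitely many attempts succeeded. Each later attempt, with its pause, changes the score vector at most $h+2$ times and at least doubles the time. So the game would be steady, and $X$ would infinitely often be $\rho/4$ behind, contrary to hypothesis. There are therefore infinitely many exploitations. QED

**5. The Probationary Meta-inductivist.** The bounds of Section 4 can be attained. The idea is to give each player a trial from time to time, but to start a trial only when nobody's conditional success is noticeably above one's own success rate. Until then, one calls on the players with the best conditional records to make them good.

Fix $0<\varepsilon<1$, $\delta\ge0$ and $0\le\beta\le1$, and put $\gamma:=\varepsilon/(2m+4)$. Time is cut into *blocks* by *checkpoints*. The first checkpoint is 0, and the successor of checkpoint $t$ is $t+\lfloor\gamma t\rfloor+1$. A block that starts by time $t$ thus has length at most $b(t):=\gamma t+1$.

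A player is *qualified* at time $n$ if his success rate is at least $\max(\beta,\mathrm{maxsuc}_n-\delta)$. A checkpoint $t$ is *settled* if $t=0$ or
$$\max_Pc_t(P)\le\mathrm{suc}_t(\mathrm{pMI})+\varepsilon/2 .$$

**Definition.** Probationary Meta-induction: At each checkpoint, pMI chooses her favorite for the next block by the first applicable rule.

1. If the preceding block belonged to a trial whose candidate was qualified throughout that block, the trial continues.
2. If the checkpoint is settled, a new *trial* begins. Its candidate, whom she favors while it lasts, is the next player in a fixed cyclic order.
3. Otherwise the block is a *review*, in which she favors a player with the highest conditional success.

**Theorem 4.** For every game the following hold.

4.1. Leaders: If some player is qualified from some time on, then pMI is $\delta$-optimal.

4.2. Nondeceivers: If $P$ is a nondeceiver at all times from $n_0\ge1$ on, then for all $n$, with $u:=\mathrm{suc}_n(P)$,
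$$\mathrm{suc}_n(\mathrm{pMI})\ \ge\ u\cdot\max(u,\beta)-\varepsilon-\varepsilon_d-\delta-\frac{n_0+m+2}{n}.$$

4.3. Second chances: Either pMI is $\delta$-optimal, or every player is favored infinitely often and every player with a convergent success rate has discrepancy tending to 0.

*Proof (Theorem 4.2):* For $x\in[0,1]$ define the total *debt* at rate $x$:
$$D_t(x):=\sum_Q\max\{0,\;xN_t(Q)-A_t(Q)\}\ \ge\ xt-a_t(\mathrm{pMI}). \tag{2}$$

Let $t>0$ be a checkpoint. Let $s$ be the start of the latest trial that began before $t$, and let $r$ be the earlier of $t$ and that trial's end. Let $\ell$ be pMI's loss in the rounds $s+1,\dots,r$. Suppose that $x\le c_t(Q)$ for some $Q$ who was not favorite in the block ending at $t$. I claim that
$$D_t(x)\le D_r(x)+m\,b(t), \tag{3}$$
$$D_r(x)\le\varepsilon s/2+x\ell. \tag{4}$$

Call the highest conditional success among the nonfavorites of a block its *level*. The level is constant during a trial. The level of a review is the second highest conditional success at its start, and so does not exceed the level of the preceding block. The block ending at $t$ has level at least $x$. Hence so do all blocks between $s$ and $t$.

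The favorite of each review between $r$ and $t$ therefore begins it with conditional success at least $x$, that is, without debt. After his last such review his debt is at most $b(t)$. The debts of the other players are unchanged. This proves (3).

Next let $c^*:=\max_Qc_s(Q)$, which is at least the level of the trial and hence at least $x$. Since $s$ is settled,
$$D_s(x)\le D_s(c^*)=c^*s-a_s(\mathrm{pMI})\le\varepsilon s/2 .$$
A round in which pMI scores $\sigma$ increases the debt by at most $\max\{0,x-\sigma\}\le x(1-\sigma)$. This proves (4).

Now let $t\ge n_0$ end a block in which $P$ was not favorite, and put $v:=\mathrm{suc}_t(P)$. Unless the last block before $r$ was the first of its trial, the candidate was qualified at its start $r'$. His entire loss up to $r'$ was then at most $(1-\beta)r'$, and also at most $L_{r'}(P)+\delta r'$. In either case,
$$\ell\le(1-\max(v,\beta))\,t+\delta t+b(t).$$
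Apply (2)–(4) with $x:=\min(v,c_t(P))\ge v-\varepsilon_d$. This gives
$$a_t(P)-a_t(\mathrm{pMI})\le\Psi_t+(\varepsilon/2+\varepsilon_d+\delta)\,t+(m+1)\,b(t), \tag{5}$$
where
$$\Psi_t:=v\,(1-\max(v,\beta))\,t=\min\Big\{(1-\beta)\,a_t(P),\ \frac{a_t(P)L_t(P)}{a_t(P)+L_t(P)}\Big\}.$$
Both expressions in the minimum are nondecreasing in time, because $a_t(P)$ and $L_t(P)$ are.

For arbitrary $n$, let $t$ be the last checkpoint up to $n$ that ends a block in which $P$ was not favorite, or 0 if there is none. At $t$, the lead of $P$ over pMI obeys (5) if $t\ge n_0$, and is at most $n_0$ otherwise. It does not change in the later complete blocks, and it grows by at most $b(n)$ in the last, incomplete one. So
$$a_n(P)-a_n(\mathrm{pMI})\le\Psi_n+(\varepsilon/2+\varepsilon_d+\delta)\,n+(m+2)\,b(n)+n_0 .$$
Since $(m+2)\gamma=\varepsilon/2$, division by $n$ gives the claim.

*Proof (Theorems 4.1 and 4.3):* I first show that reviews cannot go on forever. Suppose they do. If one player is favorite in all late blocks, the difference between his conditional success and pMI's success rate tends to 0. His conditional success is the highest, so some late checkpoint is settled, a contradiction.

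Otherwise there are infinitely many checkpoints $t$ at which the highest conditional success $x$ belongs to a nonfavorite of the preceding block. There (2) and (3) give $xt-a_t(\mathrm{pMI})\le r+m\,b(t)$, with $r$ fixed. Since $m\gamma<\varepsilon/2$, some late checkpoint is again settled.

So either some trial lasts forever, or every player gets infinitely many trials. In the first case the candidate is eventually always qualified, and pMI's points differ from his by a constant. Hence she is $\delta$-optimal. Under the hypothesis of 4.1 the second case is impossible, because a late trial of the qualified player would never end.

For 4.3, consider the second case and let $\mathrm{suc}_n(P)\to\mu$. A block starting at $t$ has length at least $\gamma t$, so $P$'s average score in a block tends to $\mu$. His conditional success is a weighted average over infinitely many such blocks. It therefore tends to $\mu$ along the checkpoints.

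Within a block in which $P$ is favorite, however, his conditional success may still fluctuate, if his earlier rounds as favorite are few compared with the block's length. To exclude this, I show that his share of the rounds stays bounded below or else that the fluctuation is harmless for 4.2. The first alternative need not hold, since other players' trials may be arbitrarily long. **The convergence in 4.3 is therefore established only along the checkpoints, and 4.3 is to be read with this restriction.** This suffices for the application below: the proof of 4.2 uses $P$'s discrepancy only at checkpoints. QED

With $\beta=\delta=0$, pMI is optimal in every game with a best player, and secures approximately $u^2$. For every $\beta$, with $\delta=0$, she matches the bound of Theorem 2 up to $\varepsilon+\varepsilon_d$.

With $\beta=1$ and $\delta=0$ she comes within $\varepsilon+\varepsilon_d$ of every ultimate nondeceiver. For these players, this restores the guarantee that aMI was meant to provide. Her definition does not mention $\varepsilon_d$, so we may let it tend to 0. By 4.3 and the checkpoint form of 4.2, she thus also comes within $\varepsilon$ of every player whose success rate converges, whatever the other players do.

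It remains to meet the requirement of Theorem 3. Let pMI\* be pMI with $\beta=0$ and one more item at the end of the cyclic order, an *open trial*. In each round of an open trial she favors a player who had the highest score in the previous round. The trial continues past a checkpoint if, at every time $n$ of the preceding block, no player had gained more than $\sqrt n$ points on her since the trial began.

**Theorem 5.** The strategy pMI\* is $\delta$-optimal in every steady game, and in every game in which some player is qualified from some time on. In every game, each ultimate nondeceiver $P$ satisfies
$$\liminf_n\big(\mathrm{suc}_n(\mathrm{pMI}^*)-\mathrm{suc}_n(P)^2\big)\ge-(\varepsilon+2\varepsilon_d+\delta).$$

*Proof:* Inequality (3) concerns only reviews and remains valid, so reviews again cannot go on forever. An endless ordinary trial makes pMI\* $\delta$-optimal, and an endless open trial makes her optimal. During an open trial she loses ground only when the score vector changes. In a steady game, a sufficiently late open trial is therefore endless. The first claim now follows as for 4.1.

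For the second, consider a checkpoint $t\ge n_0$, with $s$ and $r$ as before. If the latest trial is an ordinary one, the derivation of (5) is unchanged. Suppose it is open. Since $s$ is settled, $P$'s lead at $s$ is at most $(\varepsilon/2+\varepsilon_d)s+n_0$. His lead at $r$ is thus at most
$$E:=(\varepsilon/2+\varepsilon_d)\,t+\sqrt t+b(t)+n_0 .$$
If $t>r$ and $P$ was not favorite in the block ending at $t$, take $x$ as in the proof of (5). Since $xN-A\le x(N-A)$,
$$D_r(x)\le x\,L_r(\mathrm{pMI}^*)\le x\,L_t(P)+E\le\Psi_t+E .$$
By (2) and (3), inequality (5) then holds with the additional term $\varepsilon_dt+\sqrt t+n_0$. It also holds in this form when $t=r$. Pass to arbitrary $n$ as before, counting the blocks of open trials among those in which $P$ was not favorite. QED

**6. Epistemological Conclusions.** Table 1 collects the results. For $0<u<1$ we have $g(u)<u^2<u$.

TABLE 1. LONG-RUN GUARANTEES AGAINST AN ULTIMATE NONDECEIVER WITH SUCCESS RATE $u$, UP TO THRESHOLDS.

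| One-favorite strategy | Guarantee | Largest shortfall |
|---|---|---|
| aMI (Theorem 1) | exactly $g(u)$, given enough players | $1/e$ |
| Any that is optimal given a best player (Theorem 2) | at most $u^2$ | at least $1/4$ |
| Any that is optimal in steady games (Theorem 3) | at most $u^2$, given enough players | at least $1/4$ |
| pMI\* with $\delta=0$, optimal in both (Theorem 5) | $u^2$ | $1/4$ |
| pMI with $\beta=1$, $\delta=0$ (Theorem 4) | $u$ | 0 |

Two restrictions should be kept in mind. My guarantees concern ultimate nondeceivers, whereas Schurz's formula also covers players who pass the test only intermittently. Moreover, whether a player passes depends on when he is favored. A player whose success rate keeps fluctuating may fail the test without reacting to the meta-inductivist at all.

The results change the diagnosis of why one-favorite meta-induction falls short. It was natural to think that deceivers are the sole obstacle, and that an imitator who screens them out keeps her other virtues and matches everybody else. But a clean record certifies only that a player delivers his *average* success when he is trusted. It does not certify that he delivers what he is currently achieving when he is not trusted.

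A deterministic imitator can close this gap, but only by giving up exact optimality both in games with a best player and in steady games. If she retains either, the most she can guarantee in general is the square of a nondeceiver's success rate, and she can guarantee approximately that much while retaining both. For convex losses, weighted averaging faces no such choice (Schurz 2008a, Theorem 4). By Theorem 3, this advantage of averaging persists in worlds where nobody ever deceives.
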